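# A Short Proof of Local Convergence for the Restarted Column-Updating Method

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

**A Short Proof of Local Convergence for the Restarted Column-Updating Method.** In 1984 Martínez proved that the Quasi-Newton method which changes one column per iteration converges locally with any prescribed linear rate, if it is restarted periodically with matrices close enough to the Jacobian at the solution. We derive this theorem from a short continuity argument, which needs neither a mean value inequality nor a deterioration estimate. Of the function we assume only that it is differentiable at the solution, with nonsingular Jacobian there.

*AMS Subject Classification:* 65H10.

*Key words:* Nonlinear systems, column-updating method, local convergence.

**Ein kurzer Beweis der lokalen Konvergenz des Spalten-Aufdatierungsverfahrens mit Neustart.** Martínez zeigte 1984, dass dieses Verfahren lokal mit jeder vorgegebenen linearen Rate konvergiert, wenn es periodisch mit hinreichend guten Näherungen der Jacobi-Matrix in der Lösung neu gestartet wird. Wir gewinnen diesen Satz aus einem kurzen Stetigkeitsargument. Von der Funktion verlangen wir nur, dass sie in der Lösung differenzierbar ist und dort eine reguläre Jacobi-Matrix besitzt.

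## 1. Introduction

A Quasi-Newton method for a system of $n$ equations in $n$ unknowns,

$$F(x)=0, \tag{1}$$

approaches a solution $x^*$ by the iteration

$$B_k s^k=-F(x^k),\qquad x^{k+1}=x^k+s^k, \tag{2}$$

in which $B_k$ stands in for the Jacobian. In the column-updating method of Martínez ([8]), $B_{k+1}$ is obtained by correcting one column of $B_k$, or selected entries of that column. Every $m$ iterations the matrix is replaced by a fresh approximation, as in the theorem of Dennis and Marwil ([2]). The main result of [8] is the local linear convergence of this process.

The proof in [8] starts from a Hölder condition on $F'$ and the resulting two-point inequality

$$\|F(v)-F(u)-F'(x^*)(v-u)\|\le K\max\{\|u-x^*\|^p,\|v-x^*\|^p\}\,\|v-u\|. \tag{3}$$

It uses (3) to estimate, entry by entry, how the error $B_k-F'(x^*)$ deteriorates. It then bounds this error, $B_k^{-1}$ and $x^k-x^*$ in a simultaneous induction. Gomes-Ruggiero and Martínez ([4]) extended the method to Hilbert space. Further convergence results for the method and its inverse variant appear in [6, 9], and [10] is a survey. As far as we know, the later proofs also pass through (3) and a deterioration estimate, although our detailed comparison is with [8] only.

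Here we observe that the correction is small simply because the step is good. For a pair $(x,B)$ near $(x^*,F'(x^*))$, the new residual is negligible compared with the step, and the size of the correction is at most a fixed multiple of their quotient. So one iteration is continuous at $(x^*,F'(x^*))$, and only finitely many iterations separate two restarts.

The ingredients are classical. The first limit in Lemma 2.1 below is the usual argument for Newton-like iterations (Ortega and Rheinboldt [11, Section 10.2]). The second follows the reasoning by which Dennis and Moré ([3]) characterized superlinear convergence. Writing a secant correction in terms of the new residual is standard for Broyden's method ([1, 5]), and Mannel ([7]) relates the size of these corrections to the speed of convergence. Our contribution is to use these observations in place of the deterioration analysis. No result of the cited works is assumed.

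Section 2 contains the complete proof. Section 3 is an optional supplement giving explicit constants, and Section 4 contains some conclusions.

## 2. Local Convergence Theorem

**General Hypotheses:** $D\subset\mathbb R^n$ is open, $F:D\to\mathbb R^n$ vanishes at $x^*\in D$ and is (Fréchet) differentiable at that point, and $A=F'(x^*)$ is nonsingular. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

These assumptions are implied by those of [8].

**Lemma 2.1:** *For $(x,B)$ close enough to $(x^*,A)$ and $x\ne x^*$, the matrix $B$ is nonsingular, $s=-B^{-1}F(x)$ is nonzero, and $x_+=x+s$ lies in $D$. Moreover, as $(x,B)\to(x^*,A)$,*

$$\frac{\|x_+-x^*\|}{\|x-x^*\|}\to0\qquad\text{and}\qquad\frac{\|F(x_+)\|}{\|s\|}\to0. \tag{4}$$

*Proof:* Translate so that $x^*=0$. By Cramer's rule, $B^{-1}$ exists for $B$ near $A$ and tends to $A^{-1}$. Hence

$$s=-\bigl(A^{-1}+o(1)\bigr)\bigl(Ax+o(\|x\|)\bigr)=-x+o(\|x\|).$$

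Thus $x_+=o(\|x\|)$ and $\|s\|/\|x\|\to1$, so that eventually $x_+\in D$ and $s\neq0$. Finally, differentiability at $0$ gives $F(x_+)=O(\|x_+\|)=o(\|s\|)$. □

**The Method ([8]):** Fix $\alpha\in(0,1/\sqrt n)$ and an integer $m\ge1$. Starting from $x^0$ and $B_0$, apply (2) as long as $F(x^k)\ne0$. When $m$ divides $k+1$, a new matrix $B_{k+1}$ is supplied (a *restart*). Otherwise choose any $j$ with $|s_j^k|>\alpha\|s^k\|$, which exists because $s^k\ne0$, and any set $I_j^k\subset\{1,\dots,n\}$. With $y^k=F(x^{k+1})-F(x^k)$, put

$$b_{ij}^{k+1}=\Bigl(y_i^k-\sum_{l\ne j}b_{il}^k s_l^k\Bigr)\Big/s_j^k\qquad(i\in I_j^k), \tag{5}$$

and leave the other entries of $B_k=(b^k_{il})$ unchanged.

Since $y^k-B_ks^k=F(x^{k+1})$, rule (5) adds to $b_{ij}^k$ the $i$-th component of $F(x^{k+1})/s_j^k$. Only one column changes, so for all choices of $j$ and $I_j^k$,

$$\|B_{k+1}-B_k\|\le\frac{\|F(x^{k+1})\|}{\alpha\|s^k\|}. \tag{6}$$

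**Theorem 2.1:** *Assume the General Hypotheses. For every $r\in(0,1)$ there are $\varepsilon,\delta>0$, independent of the choices of $j$ and $I_j^k$, with the following property. If $\|x^0-x^*\|\le\varepsilon$, and $\|B_k-A\|\le\delta$ for $k=0,m,2m,\dots$, then every $x^k$ lies in $D$, every $B_k$ is nonsingular, and*

$$\|x^{k+1}-x^*\|\le r\|x^k-x^*\|\qquad\text{whenever }F(x^k)\ne0.$$

*Proof:* Let $N(\gamma)$ be the set of pairs $(x,B)$ with $\|x-x^*\|\le\gamma$ and $\|B-A\|\le\gamma$. By Lemma 2.1 there is $\gamma_{m-1}>0$ such that, throughout $N(\gamma_{m-1})$,

$$x\in D,\qquad B\text{ is nonsingular},\qquad\|x_+-x^*\|\le r\|x-x^*\|. \tag{7}$$

By the second limit in (4), we can choose $\gamma_q\in(0,\gamma_{q+1}]$, successively for $q=m-2,\dots,0$, such that

$$\|B-A\|+\frac{\|F(x_+)\|}{\alpha\|s\|}\le\gamma_{q+1}\qquad\text{for }(x,B)\in N(\gamma_q),\ x\ne x^*. \tag{8}$$

By (6)–(8), a step followed by the update (5) carries a pair in $N(\gamma_q)$ into $N(\gamma_{q+1})$.

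Take $\varepsilon=\delta=\gamma_0$. Suppose that $m$ divides $k$ and $(x^k,B_k)\in N(\gamma_0)$, as is true for $k=0$. Then, as long as the method has not stopped,

$$(x^{k+q},B_{k+q})\in N(\gamma_q)\subset N(\gamma_{m-1}),\qquad q=0,\dots,m-1,$$

so (7) holds at each of these iterations. In particular $\|x^{k+m}-x^*\|\le\gamma_0$, and the restart puts $(x^{k+m},B_{k+m})$ back in $N(\gamma_0)$. By induction, (7) holds at every iteration. □

If the method stops at $x^k$, then $x_+=x=x^k$ in (7), which forces $x^k=x^*$.

## 3. Explicit Constants

The theorem of [8] asserts only that $\varepsilon$ and $\delta$ exist, but its proof allows one to compute them. Such values can also be obtained from (6), still without (3).

**Proposition 3.1:** *Assume the General Hypotheses, let $r\in(0,1)$, and put*

$$\mu=1/\|A^{-1}\|,\qquad\rho=\min\{r,1/2\},\qquad c=1+1/\alpha,\qquad\delta=\frac{\rho\mu}{8c^{m-1}}.$$

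*Theorem 2.1 holds with this $\delta$ and any $\varepsilon>0$ such that $\|x-x^*\|\le\varepsilon$ implies*

$$x\in D\qquad\text{and}\qquad\|F(x)-A(x-x^*)\|\le\delta\|x-x^*\|.$$

*Proof:* Let $x^*=0$, $R(x)=F(x)-Ax$ and $u_k=\|B_k-A\|+3\delta$. Suppose that $\|x^k\|\le\varepsilon$ and $u_k\le\rho\mu/2$. Then $\|B_kv\|\ge\mu\|v\|/2$ for all $v$, so $B_k$ is nonsingular. The identity $B_kx^{k+1}=(B_k-A)x^k-R(x^k)$ gives

$$\|x^{k+1}\|\le(2u_k/\mu)\|x^k\|\le\rho\|x^k\|.$$

Since $\rho\le1/2$, we have $\|x^k\|+\|x^{k+1}\|\le3(\|x^k\|-\|x^{k+1}\|)\le3\|s^k\|$. Therefore

$$\|F(x^{k+1})\|=\|(A-B_k)s^k+R(x^{k+1})-R(x^k)\|\le u_k\|s^k\|,$$

and (6) yields $u_{k+1}\le cu_k$ whenever (5) is used. When $m$ divides $k$ we have $u_k\le4\delta$. By induction, $\|x^k\|\le\varepsilon$ and $u_k\le4\delta c^{\,k\bmod m}\le\rho\mu/2$ at every iteration. □

Suppose, as in [8], that $F\in C^1(D)$ and $\|F'(x)-A\|\le K\|x-x^*\|^p$. Integrating along the segment from $x^*$ to $x$ shows that $K\varepsilon^p\le\delta$ suffices, provided the closed ball of radius $\varepsilon$ about $x^*$ lies in $D$. For $n\ge2$, the growth factor $1+1/\alpha$ is smaller than the corresponding factor $n^{3/2}/\alpha$ in [8].

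## 4. Conclusions

We have obtained the convergence theorem of [8], for every restart period and every admissible choice of columns and rows, from the expansion $s=-(x-x^*)+o(\|x-x^*\|)$ and the bound (6).

The argument applies even where (3) is false. For example, $F(x)=x+x^2\sin(1/x^2)$, with $F(0)=0$, satisfies the General Hypotheses at $x^*=0$, although its difference quotients are unbounded in every neighbourhood of $0$.

The form of the update entered only through (6). The same proof therefore covers any periodically restarted iteration (2) whose updates satisfy $\|B_{k+1}-B_k\|\le C\|F(x^{k+1})\|/\|s^k\|$ with a fixed $C$. Broyden's first method is an example, with $C=1$.

The restarts are essential to our argument, because the neighbourhoods can be shrunk only finitely many times. We make no claim about the method without restarts.
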